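# Margin-Free Control Barrier Functions via a Logarithmic Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters that combine a disturbance observer (DOB) with a control barrier function (CBF) usually subtract a margin computed from known bounds on the disturbance and its derivative. We show that neither the margin nor the bounds are needed if the observer is driven by the logarithm of the barrier function. The setting is a known control-affine system whose state is measured exactly and starts inside the safe set. For every measurable, locally bounded disturbance, inputs that satisfy the new constraint keep the state strictly safe, barring finite escape to infinity, and the barrier stays within an explicit factor of its predicted value. For first-order constraints and convex input limits, the filter is feasible whenever a filter that knows the disturbance is everywhere feasible with a smaller decay rate. The observer gain is unbounded at the boundary. For a scalar integrator and controllers whose memory acts at a bounded rate, we prove that this is unavoidable and that our lower bound on the barrier has the best constant. The safety result extends to higher relative degree, including triangular systems with mismatched disturbances.

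## I. Introduction

A CBF turns a safety requirement into a linear constraint on the input, which a quadratic program (QP) enforces online [2]. Under disturbances, the constraint can be tightened for the worst case [3], at a cost in performance. Wang and Xu [1] reduced this cost by inserting a DOB estimate into the constraint. Their main theorem needs known bounds on the disturbance and its derivative, an observer gain that solves a partial differential equation, and inequalities between the tuning parameters. It also subtracts a positive margin, so the state stays away from the boundary even when no disturbance acts.

Related work relaxes these requirements in several ways. The observers in [4], [5] are driven by the barrier function, and the observer in [6] avoids the partial differential equation. Their safety constraints still use known bounds. The error bound can be made to vanish [7], but only for sufficiently regular disturbances. Proxy CBFs [8] allow mismatched disturbances with unknown derivative bounds by reserving a tracking tube. Input-to-state safe backstepping [9] certifies an enlarged set, and funnel-based CBFs [10] enforce tracking tubes without a model. The closest results are [11], [12], which give strict safety with no known bound; [12] also covers nondifferentiable mismatched disturbances. Both use a reciprocal margin that is present without any disturbance and diverges at the boundary. For constant unknown parameters, certainty equivalence, vanishing buffers and logarithmic energy functions are studied in [13], [14] and [15], respectively.

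This paper removes the margin and the prior bounds together. It makes four contributions.

1. A scalar observer with any gain $\alpha>0$ makes the margin-free constraint safe, barring finite escape. If the disturbance happens to be bounded by $\omega$, the barrier is within a factor $e^{2\omega/\alpha}$ of its predicted value. The error is relative, so the boundary can be approached at the nominal rate even under discontinuous disturbances (Theorem 1).
2. With convex input limits and several first-order constraints, the filter is feasible whenever the filter that knows the disturbance is everywhere feasible, provided its decay rate exceeds the sum of that filter's rates. For one regular compact safe set and compact input limits, this condition is also necessary for any controller to be safe (Theorem 2).
3. For the scalar integrator, among controllers whose memory acts at a bounded rate, a nonintegrable gain is necessary for approaching the boundary safely, and our lower bound on the barrier is optimal (Theorem 3).
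4. A cascade of observers gives a relative-error guarantee for triangular systems with mismatched disturbances (Theorem 4).

The observer has the structure of Chen's DOB [16], with the output $h$ of [4] replaced by $\ln h$. Logarithmic error feedback is familiar from prescribed performance control [17]. The recursion follows the pattern of [1, Theorem 3], and products of barrier functions appear in [18].

Section II recalls the result of [1] and poses two problems. Section III solves them, Section IV gives examples, and Section V concludes.

## II. Preliminaries & Problem Statement

### A. Control Barrier Function

The plant is
$$\dot x=f(x)+g_1(x)u+g_2(x)d(t),\tag{1}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $d\in\mathbb R^q$. The safe set is $\mathcal C=\{x:h(x)\ge0\}$. All vector fields and barrier functions are known and $C^\infty$. Write $c(x)=\|L_{g_2}h(x)\|$. For $\gamma>0$, the worst-case constraint [3] for the bound $\omega$ is
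$$K_{\rm rob}(x,\omega)=\{u:L_fh+L_{g_1}h\,u-\omega c+\gamma h\ge0\}.\tag{2}$$
The *nominal* constraint is $K_{\rm rob}(x,0)$. For input relative degree $r$ and rates $\lambda_1,\dots,\lambda_r>0$, put
$$s_0=h,\qquad s_k=L_fs_{k-1}+\lambda_ks_{k-1}.\tag{3}$$
The nominal constraint is then $s_r+L_{g_1}L_f^{r-1}h\,u\ge0$ [19].

Solutions are locally absolutely continuous, inputs are measurable and locally bounded, and differential relations hold almost everywhere. We use Carathéodory's theorem [20, Section I.5]. Suppose that a right-hand side is measurable in time, continuous in the state on an open domain, and locally bounded. Then solutions exist, and a maximal solution with finite lifetime lies in no compact subset of the domain.

### B. Disturbance Observer

The design in [1] rests on the following hypothesis.

*Assumption 1.* The disturbance is Lipschitz, with $\|d\|\le\omega_0$ and $\|\dot d\|\le\omega_1$ for known $\omega_0,\omega_1>0$.

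Its observer is
$$\hat d=z_d+\alpha_0p(x),\qquad \dot z_d=-\alpha_0L_d(f+g_1u+g_2\hat d),\qquad \hat d(0)=0,\tag{4}$$
where $\partial p/\partial x=L_d$ and $v^\top L_dg_2v\ge\|v\|^2$ for all $v$. The error $e_d=\hat d-d$ obeys $\dot e_d=-\alpha_0L_dg_2e_d-\dot d$. Hence $e_d$ is bounded and $\limsup\|e_d\|\le\omega_1/\alpha_0$.

Let $h$ have input relative degree one and $h(x(0))>0$. Choose $\nu>0$, $\alpha_0>(\gamma+\nu)/2$ and $\beta>\|e_d(0)\|^2/(2h(x(0)))$. Theorem 1 of [1] states that Lipschitz controllers with values in
$$K_{\rm DOB}=\{u:L_fh+L_{g_1}h\,u+L_{g_2}h\,\hat d+\gamma h\ge\sigma\},\qquad
\sigma=\frac{\omega_1^2}{2\nu\beta}+\frac{\beta c^2}{4\alpha_0-2\nu-2\gamma},\tag{5}$$
are safe. Its feasibility hypothesis is that this inequality remains solvable when $L_{g_2}h\,\hat d$ is replaced by $-\chi c$, for a certain $\chi>2\omega_0$.

Two applications of the AM–GM inequality give
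$$\sigma\ge\frac{\omega_1c}{\sqrt{\nu(2\alpha_0-\gamma-\nu)}}\ge\frac{\omega_1c}{\alpha_0-\gamma/2}.\tag{6}$$
If $d\equiv0$, then (5) gives $\dot h\ge-\gamma h+\sigma$, so $\liminf h\ge\omega_1^2/(2\nu\beta\gamma)>0$.

We replace Assumption 1 by the following.

*Assumption 2.* The disturbance is measurable, and $\bar\omega(t)=\operatorname{ess\,sup}_{[0,t]}\|d\|$ is finite for each $t$. The controller knows nothing about $\bar\omega$.

### C. Problem Statement

Call a filter *margin-free* if it has two properties. When $d\equiv0$, its constraint is the nominal one. When $d$ is bounded, $h\to0$ along every global solution on which the constraint is eventually always active.

**Problem 1.** Under Assumption 2, find a safe margin-free filter for (1) when the disturbance appears in the derivatives of $h$ no earlier than the input.

The second problem concerns the triangular system
$$\begin{aligned}\dot x_j&=f_j(\bar x_{j+1})+E_j(\bar x_j)d,\qquad j=1,\dots,r-1,\\ \dot x_r&=f_r(\bar x_r)+g(\bar x_r)u+E_r(\bar x_r)d,\end{aligned}\tag{7}$$
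where the $x_j$ are vectors, $\bar x_j=(x_1,\dots,x_j)$ and $h=h(x_1)$. The mismatched system of [1] has scalar blocks, $E_1=1$ and all other $E_j=0$.

**Problem 2.** Under Assumption 2, find a safe margin-free filter for (7).

## III. Main Results

### A. DOB-CBF-QP for Solving Problem 1

#### 1) Safety without a margin

For $\alpha>0$, define on $\{h>0\}$ the scalar observer
$$\hat\theta=z+\alpha\ln h,\qquad \dot z=-\frac{\alpha}{h}\big(L_fh+L_{g_1}h\,u+c\hat\theta\big),\qquad \hat\theta(0)=0.\tag{8}$$
The product $c\hat\theta$ estimates $L_{g_2}h\,d$. The constraint treats this estimate as exact:
$$K_{\log}=\{u:\psi_0+\psi_1u\ge0\},\qquad \psi_0=L_fh+c\hat\theta+\gamma h,\qquad\psi_1=L_{g_1}h.\tag{9}$$

The next lemma shows that the estimation error only perturbs the decay rate $\gamma$, and that the perturbation has a bounded integral.

**Lemma 1.** *On a compact interval, let $y>0$ and $z$ be absolutely continuous, and let $a,b,c$ be bounded and measurable with $c\ge0$ and $|b|\le\omega c$. Suppose that*
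$$\dot y=a+b,\qquad\hat\theta=z+\alpha\ln y,\qquad\dot z=-\alpha(a+c\hat\theta)/y,$$
*and that $|\hat\theta|\le\omega$ initially. Put $\rho=a+c\hat\theta+\gamma y$. Then $|\hat\theta|\le\omega$ throughout, and for $s\le t$,*
$$y(t)=\Phi(t,s)y(s)+\int_s^t\Phi(t,\tau)\rho(\tau)\,d\tau,\qquad
\Phi(t,s)=e^{-\gamma(t-s)+(\hat\theta(t)-\hat\theta(s))/\alpha}.\tag{10}$$

*Proof.* Differentiating $\hat\theta$ gives
$$\dot{\hat\theta}=\frac\alpha y\,(b-c\hat\theta).\tag{11}$$
This is nonpositive where $\hat\theta>\omega$ and nonnegative where $\hat\theta<-\omega$. Thus $(|\hat\theta|-\omega)^+$ is nonincreasing and remains zero.

By (11), $b=c\hat\theta+y\dot{\hat\theta}/\alpha$. Therefore
$$\dot y=\big(-\gamma+\dot{\hat\theta}/\alpha\big)y+\rho,$$
and variation of constants gives (10). ∎

Since (8) is defined only for $h>0$, a proof of safety must show that no solution ends by reaching the boundary. This is part (iii) of the main theorem.

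**Theorem 1.** *Let Assumption 2 hold, let $h(x(0))>0$, and let $\alpha,\gamma>0$ be arbitrary. Take any solution of (1), (8) on $[0,T)$ with $\rho:=\psi_0+\psi_1u\ge0$. Define the predicted barrier value by $\dot\eta=-\gamma\eta+\rho$, $\eta(0)=h(x(0))$.*

*(i) For all $t<T$, $|\hat\theta(t)|\le\bar\omega(t)$. Hence $K_{\log}\supseteq K_{\rm rob}(x(t),\bar\omega(t))$, and $K_{\log}$ is the nominal constraint if $d\equiv0$.*

*(ii) For all $t<T$,*
$$e^{-2\bar\omega(t)/\alpha}\,\eta(t)\le h(x(t))\le e^{2\bar\omega(t)/\alpha}\,\eta(t),\tag{12}$$
$$h(x(t))\ge e^{-\bar\omega(t)/\alpha}\,e^{-\gamma t}\,h(x(0)).\tag{13}$$

*(iii) If $T<\infty$ and $x$ is bounded, then $(x,z)$ stays in a compact subset of $\{h>0\}\times\mathbb R$. Thus any continuous feedback with values in $K_{\log}$ gives $h(x(t))>0$ for all $t\ge0$, unless $x$ becomes unbounded in finite time.*

*Proof.* Apply Lemma 1 on $[0,t]$ with
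$$y=h(x),\qquad a=L_fh+L_{g_1}h\,u,\qquad b=L_{g_2}h\,d,\qquad\omega=\bar\omega(t).$$
The bound on $\hat\theta$ follows, and comparing (2) with (9) completes (i).

For $s\le t$, the ratio $\Phi(t,s)/e^{-\gamma(t-s)}$ lies in $[e^{-2\omega/\alpha},e^{2\omega/\alpha}]$. Both terms in (10) are nonnegative, and
$$\eta(t)=e^{-\gamma t}h(x(0))+\int_0^te^{-\gamma(t-\tau)}\rho(\tau)\,d\tau.$$
Termwise comparison gives (12). Dropping the integral in (10) and using $\hat\theta(0)=0$ gives (13).

In (iii), $h$ is bounded above because $x$ is bounded. It is bounded away from zero by (13), because $\bar\omega(T)<\infty$. Hence $z=\hat\theta-\alpha\ln h$ is bounded. Carathéodory's theorem gives the last assertion. ∎

Given a nonempty closed convex set $U\subseteq\mathbb R^m$ and a continuous nominal law $u_{\rm nom}(t,x)$, the filter is
$$\min_{u\in U}\|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad\psi_0+\psi_1u\ge0.\tag{14}$$
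It is a QP when $U$ is polyhedral.

*Remark 1.* If $d$ is bounded and $\rho=0$ from some time on, then (12) shows that $h$ tends to zero at the exponential rate $\gamma$. Together with (i), this makes the filter margin-free.

Regularity of the disturbance, when present, improves the estimate without any retuning.

**Corollary 1.** *In Theorem 1, suppose that $\|d\|\le\omega$, that $c\ge\underline c>0$ along the solution, and that $\theta=L_{g_2}h\,d/c$ is $\Lambda$-Lipschitz in time. Then for $1/\gamma\le t<T$,*
$$|\hat\theta(t)-\theta(t)|\le\frac{(\Lambda+2\gamma\omega)\,e^{1+2\omega/\alpha}}{\alpha\underline c}\,h(x(t)).$$

*Proof.* For $s\in[t-1/\gamma,t]$, (10) gives $h(x(s))\le e^{1+2\omega/\alpha}h(x(t))$. On this interval, therefore,
$$\alpha c/h\ge\mu:=\alpha\underline c\,e^{-1-2\omega/\alpha}/h(x(t)).$$
By (11), the error $\tilde\theta=\hat\theta-\theta$ satisfies $\dot{\tilde\theta}=-(\alpha c/h)\tilde\theta-\dot\theta$. Also $|\tilde\theta|\le2\omega$. Hence
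$$|\tilde\theta(t)|\le2\omega e^{-\mu/\gamma}+\Lambda/\mu\le(2\gamma\omega+\Lambda)/\mu.\qquad∎$$

The observer can also run on top of (4), which permits a direct comparison with (5).

**Corollary 2.** *Under the hypotheses of [1, Theorem 1], replace $L_fh$ by $L_fh+L_{g_2}h\,\hat d$ in (8) and (9). Then parts (ii) and (iii) of Theorem 1 hold with $\bar\omega(t)$ replaced by $\sup_{[0,t]}\|e_d\|$. Along any global solution with $\int_0^\infty (c/h)\,dt=\infty$, we have $\limsup|\hat\theta|\le\omega_1/\alpha_0$, and $K_{\rm DOB}\subseteq K_{\log}$ for all large $t$.*

*Proof.* The proof of Theorem 1 applies with $b=-L_{g_2}h\,e_d$. The state $z_d$ is bounded whenever $x$ is, because $\hat d$ is bounded.

Fix $\bar e>\omega_1/\alpha_0$. Eventually $\|e_d\|\le\bar e$. From then on, (11) shows that $w=(|\hat\theta|-\bar e)^+$ satisfies $\dot w\le-(\alpha c/h)w$. Thus $w\to0$, which proves the bound on $\limsup|\hat\theta|$. For large $t$, (6) now gives $c\hat\theta\ge-\omega_1c/(\alpha_0-\gamma/2)\ge-\sigma$, and the inclusion follows. ∎

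*Remark 2 (bounded gain).* The effective gain of (8) is $\alpha/h$. To keep it bounded, impose $\rho\ge\gamma\delta$ for some $\delta>0$. Then $\eta\ge\min\{h(x(0)),\delta\}$, and (12) bounds the gain for every bounded $d$.

This variant also improves on (5). In Corollary 2, let $c\equiv1$, $\alpha=\omega_1/\alpha_0$ and $\delta=\omega_1/\alpha_0^2$, and suppose that eventually $\rho=\gamma\delta$. Applying (10) from arbitrarily late times shows that all limit points of $h$ lie in $[e^{-2}\delta,e^2\delta]$. So the ultimate gain is at most $e^2\alpha_0$, and $\limsup h\le e^2\omega_1/\alpha_0^2$. By (6), the constraint (5) forces $\liminf h\ge\omega_1/(\gamma\alpha_0)$ when $d\equiv0$. For fixed $\gamma$, the offset from the boundary drops from order $\alpha_0^{-1}$ to order $\alpha_0^{-2}$.

#### 2) Feasibility under input limits

Let $h_1,\dots,h_N$ be barrier functions and $\mathcal C^\circ=\{x:h_j(x)>0\text{ for all }j\}$. We use one observer and one constraint, both built on $h=h_1\cdots h_N$ in $\mathcal C^\circ$. The following condition says that the CBF-QP which knows $d$ is always feasible.

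**Condition $F(\omega)$**, with rates $\gamma_j\ge0$. For each $x\in\mathcal C^\circ$ and each $\|d\|\le\omega$, there is $u\in U$ such that
$$L_fh_j+L_{g_1}h_j\,u+L_{g_2}h_j\,d+\gamma_jh_j\ge0,\qquad j=1,\dots,N.\tag{15}$$

**Theorem 2.** *(i) Suppose that $F(\omega)$ holds, $\gamma>\sum_j\gamma_j$ and $\alpha>0$. For each $x(0)\in\mathcal C^\circ$ and each measurable $d$ with $\|d\|\le\omega$, the closed loop (1), (8), (14) has a solution. Along every maximal solution, (14) is strictly feasible and $x\in\mathcal C^\circ$. The solution is global unless $x$ becomes unbounded in finite time.*

*(ii) Let $N=1$, let $\mathcal C$ and $U$ be compact, and let $\nabla h\ne0$ on $\{h=0\}$. Suppose that for each $x(0)\in\mathcal C^\circ$ and each constant $d$ with $\|d\|\le\omega$, some $U$-valued input keeps $x$ in $\mathcal C$. Then $F(\omega)$ holds for some $\gamma_1$.*

*Proof.* (i) Fix $x\in\mathcal C^\circ$. Choose $d^*$ with $\|d^*\|\le\omega$ and $L_{g_2}h\,d^*=-\omega c$, and let $u$ satisfy (15) for $d^*$. Multiply the $j$th inequality by $h/h_j$ and sum. The product rule gives
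$$L_fh+L_{g_1}h\,u-\omega c+\gamma h\ge\Big(\gamma-\sum_j\gamma_j\Big)h>0.\tag{16}$$
Let $\mathcal O$ be the open set of pairs $(x,\hat\theta)\in\mathcal C^\circ\times\mathbb R$ at which (14) is strictly feasible. By (16), $\mathcal O$ contains $\mathcal C^\circ\times[-\omega,\infty)$.

The minimizer of (14) is continuous on $\mathcal O$. Indeed, a strictly feasible point remains feasible for nearby data, so nearby minimizers are bounded and their limit points are feasible. By convexity, every feasible point is a limit of strictly feasible ones. Each limit point is therefore optimal, and the optimum is unique.

Carathéodory's theorem now gives solutions in $\mathcal O$. Along any solution, Theorem 1 gives $|\hat\theta|\le\omega$ and a positive lower bound for $h$ on bounded time intervals. If $x$ is bounded on such an interval, all $h_j$ are bounded above, so each $h_j$ is also bounded away from zero. The solution then lies in a compact subset of $\mathcal C^\circ\times[-\omega,\omega]\subseteq\mathcal O$ and can be continued.

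(ii) Put
$$G(x)=\max_{u\in U}\,[L_fh+L_{g_1}h\,u]-\omega c.$$
Suppose that $G(\bar x)<0$ at a point with $h(\bar x)=0$. Fix a constant $d^*$ with $\|d^*\|\le\omega$ and $L_{g_2}h(\bar x)d^*=-\omega c(\bar x)$. There are $\varepsilon,R,V>0$ such that $\dot h\le-\varepsilon$ and $\|\dot x\|\le V$ for all $u\in U$ whenever $\|x-\bar x\|\le2R$.

Since $\nabla h(\bar x)\ne0$, some $x(0)$ within distance $R$ of $\bar x$ has $0<h(x(0))<\varepsilon R/V$. Every trajectory from it has $h<0$ at time $R/V$, a contradiction. Thus $G\ge0$ on $\{h=0\}$.

The function $G$ is Lipschitz on $\mathcal C$, say with constant $L_G$. Moreover, $\operatorname{dist}(x,\{h=0\})\le Mh(x)$ on $\mathcal C$ for some $M$. This holds near $\{h=0\}$ by the implicit function theorem, and elsewhere by compactness. Hence $G\ge-L_GMh$ on $\mathcal C$, which gives (15) with $\gamma_1=L_GM$. ∎

*Remark 3.* The proof of (i) uses only the strict positivity of the left side of (16). The feasibility hypothesis of [1] implies this with $\omega=\omega_0$ and the same $\gamma$.

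In the setting of (ii), suppose also that $c$ does not vanish identically on $\{h=0\}$. Then there is a largest $\omega^*$ for which $G\ge0$ on $\{h=0\}$, and it depends only on the model. A single choice of $\gamma$ handles every disturbance level up to $\omega^*$, and no controller handles a larger level from all of $\mathcal C^\circ$.

#### 3) Optimality of the gain

Consider $\dot x=u+d$ with $h=x$ and $x(0)=x_0>0$. Fix $\omega>0$, and let $\mathcal D$ be the set of Lipschitz disturbances with $|d|\le\omega$.

Let $\ell:(0,\infty)\to[0,\infty)$ be continuous. A *strictly safe controller of gain $\ell$* produces, for each $d\in\mathcal D$, a pair $(x,u)$ on $[0,\infty)$ with $x>0$. Disturbances that agree up to a time must give pairs that agree up to that time. The input must be locally absolutely continuous, with
$$|\dot u|\le\ell(x)|\dot x|+L\tag{17}$$
for a constant $L$ independent of $d$. For example, (17) holds for $u=k(x,\zeta)$, with a memory $\zeta$ of any dimension, if $|\partial k/\partial x|\le\ell(x)$ and $|(\partial k/\partial\zeta)\dot\zeta|\le L$.

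**Theorem 3.** *Take a strictly safe controller of gain $\ell$, and let $x^0$ be its response to $d\equiv0$.*

*(i) If $\inf_tx^0(t)=0$, then $\int_0^1\ell(x)\,dx=\infty$.*

*(ii) Suppose that $\ell(x)=\alpha/x+\ell_0$ with $\ell_0\ge0$, and that $x^0(t)=x_0e^{-\gamma t}$. If $x(t)\ge\kappa x^0(t)$ for all $t$ and all $d\in\mathcal D$, then $\kappa\le e^{-\omega/\alpha}$.*

*The filter (14) with $U=\mathbb R$ and a constant $u_{\rm nom}\le-\gamma x_0$ attains the bound in (ii), with $\ell_0=\gamma$.*

*Proof.* Choose $\tau>0$ with $A:=\omega/\tau-L>0$, and let $0<\varepsilon<\min\{x_0,\tau^2\}$. Let $t_0$ be the first time at which $x^0=\varepsilon$, so that $\dot x^0(t_0)\le0$. Apply the disturbance
$$d(t)=-\omega\min\{1,(t-t_0)^+/\tau\}.$$
On $[t_0,t_0+\tau]$, the velocity $v=\dot x$ satisfies $v(t_0)\le0$ and $\dot v\le\ell(x)|v|-A$. Grönwall's inequality applied to $v^+$ gives $v\le0$. Integration then yields
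$$v(t)\le\int_{x(t)}^\varepsilon\ell(s)\,ds-A(t-t_0).$$
The state decreases by less than $\varepsilon$ on this interval. So some $t_1\in[t_0+\tau-\sqrt\varepsilon,t_0+\tau]$ has $v(t_1)\ge-\sqrt\varepsilon$, and
$$\int_{x(t_1)}^\varepsilon\ell(s)\,ds\ge A(\tau-\sqrt\varepsilon)-\sqrt\varepsilon.\tag{18}$$
As $\varepsilon\to0$, the right side tends to $\omega-L\tau>0$. If $\ell$ were integrable at zero, the left side would tend to zero. This proves (i).

For (ii), we may assume $\kappa>0$. Since $x(t_1)\ge\kappa\varepsilon e^{-\gamma\tau}$, the left side of (18) is at most $\alpha\ln(1/\kappa)+\alpha\gamma\tau+\ell_0\varepsilon$. Letting $\varepsilon\to0$ and then $\tau\to0$ gives $\alpha\ln(1/\kappa)\ge\omega$.

Finally, the filter is $u=\max\{u_{\rm nom},-\hat\theta-\gamma x\}$. It is locally Lipschitz and bounded along solutions, so solutions are unique and global by Theorem 1. Almost everywhere, either $\dot u=0$ or the constraint is active. In the active case, $\dot z=\alpha\gamma$ and
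$$\dot u=-(\alpha/x+\gamma)\dot x-\alpha\gamma.$$
Thus (17) holds. For $d\equiv0$ we have $u=-\gamma x$, and (13) gives $\kappa=e^{-\omega/\alpha}$. ∎

#### 4) Higher relative degree

For a residual $\rho\ge0$, define the predicted response by
$$\dot\eta_i=-\lambda_{i+1}\eta_i+\eta_{i+1},\quad\eta_i(0)=s_i(x(0))\quad(0\le i<r),\qquad\eta_r=\rho.\tag{19}$$

**Corollary 3.** *Let Assumption 2 hold. Suppose that $L_{g_1}L_f^kh$ and $L_{g_2}L_f^kh$ vanish for $0\le k\le r-2$, and that $s_k(x(0))>0$ for $k<r$. Use (8) and (9) with $s_{r-1}$ in place of $h$ and with $\gamma=\lambda_r$. Then every solution with $\rho\ge0$ satisfies (12) with $\eta=\eta_0>0$, and the safety conclusion of Theorem 1(iii) holds.*

*Proof.* Theorem 1 applies to $s_{r-1}$ and $\eta_{r-1}$. For $k\le r-2$, we have $\dot s_k=-\lambda_{k+1}s_k+s_{k+1}$ exactly. Variation of constants transfers the two-sided bound from $s_{k+1}$ to $s_k$ with the same factors. ∎

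### B. DOB-CBF-QP for Solving Problem 2

We attach one observer to each level of the recursion. Set $\bar h_0=h(x_1)$. Suppose that $\bar h_i(\bar x_{i+1},z_0,\dots,z_{i-1})$ has been defined on the open set where $\bar h_0,\dots,\bar h_{i-1}>0$. Put
$$a_i=\sum_{j=1}^{i+1}\frac{\partial\bar h_i}{\partial x_j}f_j+\sum_{k=0}^{i-1}\frac{\partial\bar h_i}{\partial z_k}Z_k,\qquad B_i=\sum_{j=1}^{i+1}\frac{\partial\bar h_i}{\partial x_j}E_j.$$
When $i=r-1$, replace $f_r$ by $f_r+gu$ in $a_i$. Choose a smooth $c_i\ge\|B_i\|$ with the same arguments as $\bar h_i$, for instance $c_i=\sqrt{1+\|B_i\|^2}$. Where $\bar h_i>0$, define
$$\begin{aligned}\hat\theta_i&=z_i+\alpha\ln\bar h_i,\\ \bar h_{i+1}&=a_i+c_i\hat\theta_i+\lambda_{i+1}\bar h_i,\\ \dot z_i&=Z_i:=\alpha\big(\lambda_{i+1}-\bar h_{i+1}/\bar h_i\big).\end{aligned}\tag{20}$$
For $i\le r-2$, both $\bar h_{i+1}$ and $Z_i$ are smooth functions of $(\bar x_{i+2},z_0,\dots,z_i)$, so the recursion is well defined. Its last member is affine in the input, and we write $\bar h_r=\psi_0^{re}+\psi_1^{re}u$.

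**Theorem 4.** *Let Assumption 2 hold for (7), and let $\alpha,\lambda_1,\dots,\lambda_r>0$. Suppose that $s_i(x(0))>0$ for $i<r$, and set $z_i(0)=-\alpha\ln s_i(x(0))$. Take any solution of (7), (20) on $[0,T)$ with $\rho:=\psi_0^{re}+\psi_1^{re}u\ge0$.*

*(i) The input coefficient is $\psi_1^{re}=L_{g_1}L_f^{r-1}h$. If $d\equiv0$, the constraint is the nominal one.*

*(ii) With $\eta_0>0$ given by (19), for all $t<T$,*
$$e^{-2r\bar\omega(t)/\alpha}\,\eta_0(t)\le h(x_1(t))\le e^{2r\bar\omega(t)/\alpha}\,\eta_0(t).$$

*(iii) If $T<\infty$ and $x$ is bounded, the solution stays in a compact subset of the domain of (20). Thus any continuous feedback that satisfies the constraint gives $h(x_1(t))>0$ for all $t\ge0$, unless $x$ becomes unbounded in finite time.*

*Proof.* *Step 1: the input coefficient.* For $i\le r-2$, the block $x_{i+2}$ enters $\bar h_{i+1}$ only through the term $(\partial\bar h_i/\partial x_{i+1})f_{i+1}$. Hence
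$$\psi_1^{re}=\frac{\partial h}{\partial x_1}\frac{\partial f_1}{\partial x_2}\cdots\frac{\partial f_{r-1}}{\partial x_r}\,g=L_{g_1}L_f^{r-1}h.$$

*Step 2: zero estimates.* On the open set where $s_0,\dots,s_{r-1}>0$, put $\zeta_k=-\alpha\ln s_k$. We claim that substituting $z_k=\zeta_k(x)$ turns $\bar h_i$ into $s_i$ for $i<r$, and $\psi_0^{re}$ into $s_r$.

This is clear for $i=0$. Suppose it holds up to $i$. After the substitution, $\hat\theta_i=0$ and
$$Z_k=\alpha(\lambda_{k+1}-s_{k+1}/s_k)=L_f\zeta_k\qquad(k<i).$$
The chain rule gives $a_i=L_fs_i$, apart from the input term when $i=r-1$. The claim for $i+1$ follows from (3) and (20). In particular, $\bar h_i(0)=s_i(x(0))$ and $\hat\theta_i(0)=0$ for $i<r$.

*Step 3: estimates.* Along the solution, $\dot{\bar h}_i=a_i+B_id$ and $\dot z_i=-\alpha(a_i+c_i\hat\theta_i)/\bar h_i$. Fix $t<T$ and put $\omega=\bar\omega(t)$. Lemma 1 applies on $[0,t]$ to $y=\bar h_i$, with rate $\lambda_{i+1}$ and residual $\bar h_{i+1}\ge0$. It gives
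$$|\hat\theta_i|\le\omega,\qquad\bar h_i(t)\ge e^{-\omega/\alpha-\lambda_{i+1}t}s_i(x(0)).\tag{21}$$
If $d\equiv0$, all $\hat\theta_i$ vanish. Then $\bar h_i=s_i$ and $z_i=\zeta_i(x)$ successively, by the argument of Step 2, which completes (i).

Start from $\bar h_r=\eta_r$ and compare (10) with (19) for $i=r-1,\dots,0$. Each level contributes a factor of at most $e^{2\omega/\alpha}$ in either direction. So on $[0,t]$,
$$e^{-2(r-i)\omega/\alpha}\eta_i\le\bar h_i\le e^{2(r-i)\omega/\alpha}\eta_i.\tag{22}$$
The case $i=0$ is (ii).

*Step 4: continuation.* Suppose that $(x,z_0,\dots,z_{i-1})$ stays in a compact subset of the domain of $\bar h_i$. This holds for $i=0$ because $x$ is bounded. Then $\bar h_i$ is bounded above, and (21) bounds it away from zero. Hence $z_i=\hat\theta_i-\alpha\ln\bar h_i$ is bounded, and the same property holds for $i+1$. Induction and Carathéodory's theorem give (iii). ∎

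The corresponding filter is
$$\min_{u\in\mathbb R^m}\|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad\psi_0^{re}+\psi_1^{re}u\ge0.\tag{23}$$
It is feasible wherever $L_{g_1}L_f^{r-1}h\ne0$, and it is margin-free by (i) and (ii). Its initial conditions are those of the disturbance-free design. If $h(x_1(0))>0$, they can be met by choosing $\lambda_1,\dots,\lambda_{r-1}$ successively large.

*Remark 4 (global existence).* Suppose that the blocks are scalar, $h=x_1$ and $|\partial f_j/\partial x_{j+1}|\ge\mu>0$. Add a linear constraint $\rho\le\bar\rho$ to (23). On bounded time intervals, (22) bounds every $\bar h_i$. Since $|\partial\bar h_i/\partial x_{i+1}|\ge\mu^i$, the induction of Step 4 bounds $x_1,\dots,x_r$ in turn, so finite escape cannot occur. If also $d$ is bounded and $\rho\ge\delta>0$, the same argument bounds $x$, the $z_i$ and the $1/\bar h_i$ on $[0,\infty)$.

## IV. Examples

Both examples are treated analytically.

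**Example 1 (a closing corridor).** Let
$$\dot x_1=-x_1+u+d,\qquad\dot x_2=-x_2,\qquad U=[-1,1],$$
with $h_1=x_2-x_1$ and $h_2=x_2+x_1$. The input $u=-d$ gives $\dot h_j=-h_j$, so $F(1)$ holds with $\gamma_1=\gamma_2=1$. For $h=x_2^2-x_1^2$, the constraint (9) reads
$$(\gamma-2)h+2|x_1|\hat\theta-2x_1u\ge0.$$
Let $\gamma>2$ and $|x_1(0)|<x_2(0)$. The state is bounded while it stays in $\mathcal C^\circ$. By Theorem 2, for every measurable $|d|\le1$, the QP is feasible for all time and $|x_1(t)|<x_2(0)e^{-t}$.

Every safe trajectory has $h_1,h_2,h\to0$. With $d\equiv0$, the constraint (5) and the reciprocal constraint of [11] force a positive lower limit on the barrier. Neither can therefore hold for all time, whatever its tuning. The two worst-case constraints for $h_1$ and $h_2$ with $\omega=1$ also fail eventually, because their sum requires $(\gamma_1-1)h_1+(\gamma_2-1)h_2\ge2$. The worst-case constraint for the product is feasible for the exact bound $1$, but any overestimate makes it infeasible near the walls.

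**Example 2 (a mismatched disturbance).** Let $\dot x_1=x_2+d$, $\dot x_2=u$ and $h=x_1$. Choose $c_0=1$ and $c_1=\alpha/x_1+\lambda_1$. Then $\bar h_1=x_2+\hat\theta_0+\lambda_1x_1$, and the constraint in (23) is
$$u+\frac{\alpha}{x_1}(\hat\theta_1-\hat\theta_0)+\lambda_1(x_2+\hat\theta_1)+\lambda_2\bar h_1\ge0.$$
Initialize as in Theorem 4 and impose equality. For every bounded measurable $d$, Remark 4 and (22) give a global solution with $x_1>0$, $x_1\to0$, and bounded $\bar h_1$ and $x_2$.

If $d$ is also Lipschitz, the input is bounded. Indeed, the errors $\tilde\theta_i=\hat\theta_i-d$ satisfy
$$\dot{\tilde\theta}_i=-(\alpha c_i/\bar h_i)\tilde\theta_i-\dot d,$$
and both rates are at least a positive constant times $1/x_1$. The proof of Corollary 1 gives $\tilde\theta_i=O(x_1)$, which cancels the singular factor in $u$.

If $d$ is a square wave of amplitude $\omega$, no controller achieves $x_1\to0$ with a bounded input. If $|u|\le\bar u$, then at every jump time $t$,
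$$|x_1(t+\tau)-2x_1(t)+x_1(t-\tau)|\ge2\omega\tau-\bar u\tau^2>0$$
for a fixed small $\tau$.

## V. Conclusion

Driving a disturbance observer with $\ln h$ turns its additive estimation error into a bounded relative error in $h$. This removes the margin, the known bounds, the regularity of the disturbance and the observer design conditions from the safety theorem of [1]. The cost is a gain that grows at the boundary, which is necessary in the class of Theorem 3 and can be bounded by accepting a small offset. Measurement noise, delay, and feasibility under input limits in the mismatched case are not covered here.
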